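\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TP}{\mathfrak{P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Optimal Adaptive Rates for Learning Motion Submanifolds\\ from Unbounded Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the piecewise constant estimate with which Powell and Kurdila learn a map from a known manifold $S$ onto a submanifold of animal motion. Their error bound needs bounded measurements and a partition chosen in advance, and it carries a logarithmic factor. We remove all three limitations. Let $\Phi(u)$ be the part of the second moment carried by the largest fraction $u$ of the measurements. For every distribution with a finite second moment, the squared sampling error from $m$ samples is of order at most $\Phi(N/m)$, uniformly over all tree partitions with $N$ cells. Penalizing such a partition by the $N$ largest squared measurements gives an estimate that attains the best balance of this term and the approximation error. It needs no knowledge of the smoothness, scale or tails of the data, and the constants are absolute. The paper also gives bounds that hold for all sample sizes at once, exponential deviation bounds for a clipped variant, and lower bounds that match for moment classes and for regular tails.
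\end{abstract}

\section{Introduction}

Low-dimensional descriptions of locomotion are sought both in geometric mechanics \cite{bullo} and in data-driven studies of gait \cite{wang}. Powell and Kurdila \cite{pk} model a motion regime as the image $Q\subset\RR^d$ of a known manifold $S$. They estimate the parametrization from samples $(s_i,x_i)$, $i\le m$, by averaging the $x_i$ over each of the $N(n)$ cells of a partition of $S$. Their main theorem states that this estimate $\gamma_{n,m}$ satisfies
\begin{equation}\label{eq:old}
\EE\|\gamma_\mu-\gamma_{n,m}\|_{L^2_\mu}^2\le C_1N(n)^{-2r}+C_2\frac{N(n)\log N(n)}{m}
\end{equation}
in each coordinate when the regressor $\gamma_\mu$ lies in the approximation space $A^{r,2}(L^2_\mu)$.\footnote{In \cite{pk} the norm is not squared and the first term is $C_1N(n)^{-r}$. We use the squared reading because the other cannot hold. For a zero regressor, responses $\pm1$ and about $\sqrt m$ cells of equal mass, the error has order $m^{-1/4}$, while the printed bound with $r=1$ is $O(m^{-1/2}\log m)$.} The proof follows \cite{binev} and takes the measurements to be bounded, and a good choice of $n$ requires knowing $r$. Marker positions, however, are reconstructed from video \cite{hedrick}, and neither their range nor the smoothness of the motion need be known beforehand. The sequel \cite{koopman} treats unknown manifolds by kernel methods, with rates stated in terms of fill distance.

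Much is known about \eqref{eq:old} when the measurements are controlled uniformly over $S$. For a fixed partition, a bounded regressor and a bounded conditional variance, the logarithm is unnecessary \cite[Ch.~4]{gkkw}. For responses with a known bound, Binev et al.\ \cite{binev} choose a tree partition from the data and obtain the rate $(\log m/m)^{2r/(2r+1)}$; see \cite{liao} for unknown manifolds. Penalized regression trees \cite{cart} satisfy oracle inequalities for Gaussian noise or bounded responses \cite{donoho,gey}. Baraud \cite{baraud} allows independent noise with finitely many moments, under conditions on the input law. Heavy-tailed noise is treated for local averages in \cite{benhamou} and for linear models in \cite{tajdini}. For arbitrary inputs and any space of dimension $N$, Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{mvz} obtain excess risk of order $M^2(N\log(m/N)+\log(1/\delta))/m$ at confidence $1-\delta$, given a known bound $\EE(|x|^2\mid s)\le M^2$.

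Less is known when there is no such uniform control, so that the regressor and the noise may both be large on rarely visited parts of $S$. There are consistency theorems without rates \cite[Ch.~23]{gkkw}, \cite{hkw}, and rates for finite dictionaries of bounded functions \cite{audibert}. To our knowledge, no earlier work gives an oracle inequality for data-driven partitions that covers every distribution with a finite second moment. This paper proves one.

Sections \ref{sec:meas}--\ref{sec:spaces} describe the measurements, a function $\Phi$ that summarizes their tail, and the partitions. The primary result is in Section \ref{sec:erm}. It shows that the estimate of \cite{pk}, on a partition selected by an explicit rule, satisfies
\begin{equation}\label{eq:new}
\EE\|\gamma_\mu-\hat\gamma_m\|_{L^2_\mu}^2\le C\inf_{P}\Big\{\|(I-\Pi_P)\gamma_\mu\|_{L^2_\mu}^2+\Phi\Big(\frac{\#P}{m}\Big)\Big\}
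\end{equation}
for every $m$ and every $\mu$ with $\EE|x|^2<\infty$. The infimum runs over all tree partitions and $C$ is absolute. If $|x|\le M$, the last term is at most $M^2\#P/m$. If only $\EE|x|^q$ is finite, it is of order at most $(\#P/m)^{1-2/q}$. Section \ref{sec:prob} gives bounds in probability and almost sure rates, and Section \ref{sec:examples} shows that the rates are optimal. The Appendix contains the main new tool, Lemma \ref{lem:sparse}, which limits the effect of large measurements that fall in undersampled cells.

\section{Problem Formulation}

\subsection{Kinematics and Measurements}\label{sec:meas}

As in \cite{pk}, $S$ is a known compact Riemannian manifold and configurations are measured in $X=\RR^d$, with Euclidean norm $|\cdot|$. The samples $(s_i,x_i)$, $i\ge1$, are independent copies of a pair $(s,x)$ with unknown law $\mu$ on $S\times X$. The marginal on $S$ is $\mu_S$, and the regressor is $\gamma_\mu(s)=\EE(x\mid s)$. Our only assumption on $\mu$ is that $\EE|x|^2<\infty$. The proofs use only the measurable structure of $S$.

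For $g:S\to X$ put
\[
\|g\|^2=\int_S|g|^2\,d\mu_S,\qquad \|g\|_m^2=\frac1m\sum_{i\le m}|g(s_i)|^2 .
\]
The letter $C$ denotes absolute constants, which may change from line to line. In particular they do not depend on $d$, $\mu$ or the partitions.

\subsection{The Tail of the Measurements}

For $u>0$ define
\[
\tau(u)=\inf\{t\ge0:\PP(|x|>t)\le u\},\qquad \Phi(u)=\int_0^u\tau(v)^2\,dv .
\]
The function $\tau$ is the decreasing rearrangement of $|x|$ \cite{bs}. It vanishes on $[1,\infty)$, and $\tau(U)$ has the law of $|x|$ when $U$ is uniform on $(0,1)$. Also $\PP(|x|>\tau(u))\le u$, and $\PP(|x|\ge\tau(u))\ge u$ if $u\le1$. Integrating $\tau^2\le t^2+(\tau^2-t^2)_+$ gives the classical formula
\begin{equation}\label{eq:var}
\Phi(u)\le ut^2+\EE(|x|^2-t^2)_+\quad(t\ge0),\qquad\text{with equality at }t=\tau(u).
\end{equation}
The function $\Phi$ is nondecreasing and concave, and $\Phi(0+)=0$. Hence it is subadditive and $\Phi(cu)\le c\,\Phi(u)$ for $c\ge1$. If $M_q$ denotes the $L^q$ norm of $|x|$, with $2<q\le\infty$, H\"older's inequality gives
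\begin{equation}\label{eq:holder}
\Phi(u)\le M_q^2u^\beta,\qquad\beta:=1-2/q .
\end{equation}
We write $\tau_m$ and $\Phi_m$ for the same functions computed from the empirical law of $x_1,\dots,x_m$. For an integer $k$, the number $m\Phi_m(k/m)$ is the sum of the $\min(k,m)$ largest of $|x_1|^2,\dots,|x_m|^2$. Finally, $[x]_t$ denotes the projection of $x$ onto the ball of radius $t$ about the origin, so that $|x-[x]_t|^2\le(|x|^2-t^2)_+$.

\subsection{Approximant Spaces}\label{sec:spaces}

Let $\mathcal S_0=\{S\},\mathcal S_1,\mathcal S_2,\dots$ be nested finite partitions of $S$ into nonempty measurable sets, and let $N(n)=\#\mathcal S_n$. A \emph{cell} is a member of some $\mathcal S_n$. Any two cells are nested or disjoint. A \emph{tree partition} is a finite partition of $S$ into cells, possibly from different levels, and $\TP$ is the set of tree partitions. We need two standard facts.

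\begin{itemize}
\item[(T1)] The common refinement of $P,P'\in\TP$ is a tree partition with at most $\#P+\#P'$ cells. Indeed, each of its cells belongs to $P$ or to $P'$.
\item[(T2)] At most $4^k$ tree partitions have $k$ or fewer cells. Indeed, once equal cells are identified, a cell that splits has at least two children. Such a partition is thus the set of leaves of a subtree with at most $2k-1$ nodes. It is determined by recording, in depth-first order, whether each node is split.
\end{itemize}

Let $H_P$ be the space of $X$-valued functions that are constant on the cells of $P$. Let $\Pi_P$ be the $L^2_\mu$-orthogonal projection onto $H_P$, and put
\[
b(P)=\|(I-\Pi_P)\gamma_\mu\| .
\]
The regressor lies in the ball $A^r(R)$ of $A^{r,2}(L^2_\mu)$ if $b(\mathcal S_n)\le RN(n)^{-r}$ for all $n\ge0$. Following \cite{binev}, it lies in the nonlinear class $B^r(R)$ if $\min_{\#P\le N}b(P)\le RN^{-r}$ for all $N\ge1$. If
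\begin{equation}\label{eq:growth}
N(n)\to\infty\quad\text{and}\quad N(n+1)\le aN(n)\ \text{ for all }n,
\end{equation}
then $A^r(R)\subset B^r(a^rR)$. Theorems \ref{th:main} and \ref{th:prob} do not assume \eqref{eq:growth}.

\subsection{Empirical Risk Minimization over Tree Partitions}\label{sec:erm}

Let $K_m(A)=\#\{i\le m:s_i\in A\}$. The empirical risk $E_m(\gamma)=\frac1m\sum_{i\le m}|x_i-\gamma(s_i)|^2$ is minimized over $H_P$ by
\[
\gamma_{P,m}=\sum_{A\in P}\frac{\sum_{i\le m}1_A(s_i)\,x_i}{K_m(A)}\,1_A,\qquad 0/0:=0 .
\]
For $P=\mathcal S_n$ this is the estimate $\gamma_{n,m}$ of \cite{pk}. By orthogonality,
\begin{equation}\label{eq:pyth}
\|\gamma_\mu-\gamma_{P,m}\|^2=b(P)^2+\Delta_m(P)^2,\qquad\Delta_m(P):=\|\gamma_{P,m}-\Pi_P\gamma_\mu\| .
\end{equation}
The cost-complexity rule of \cite{cart} charges the same price for each cell. We instead charge for the $k$th cell in proportion to the $k$th largest squared measurement:
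\begin{equation}\label{eq:rule}
\hat P\in\argmin_{P\in\TP,\ \#P\le m}\Big\{E_m(\gamma_{P,m})+\kappa\,\Phi_m\Big(\frac{\#P}{m}\Big)\Big\},\qquad\hat\gamma_m:=\gamma_{\hat P,m}.
\end{equation}
The minimum is over a finite set, and ties are broken in a fixed order. Throughout, $\kappa\ge\kappa_0$, where $\kappa_0\ge1$ is an absolute constant fixed in the Appendix. The choice $\kappa=\kappa_0$ serves for every distribution.

\begin{thm}\label{th:main}
Let $\EE|x|^2<\infty$. For all integers $m,N\ge1$,
\begin{equation}\label{eq:unif}
\EE\max_{P\in\TP,\ \#P\le N}\Delta_m(P)^2\le C\,\Phi\Big(\frac Nm\Big),
\end{equation}
and the estimate \eqref{eq:rule} satisfies
\begin{equation}\label{eq:oracle}
\EE\|\gamma_\mu-\hat\gamma_m\|^2\le C\inf_{P\in\TP}\Big\{b(P)^2+\kappa\,\Phi\Big(\frac{\#P}m\Big)\Big\}.
\end{equation}
In particular, if $\gamma_\mu\in A^r(R)$, then
\[
\EE\|\gamma_\mu-\gamma_{n,m}\|^2\le R^2N(n)^{-2r}+C\,\Phi\big(N(n)/m\big),
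\]
and $\hat\gamma_m$ attains the infimum of this bound over $n$ up to a factor $C\kappa$.
\end{thm}

For one fixed partition the bound is elementary. Conditioning on the counts, as in \cite[Ch.~4]{gkkw}, gives $\EE\Delta_m(P)^2\le\EE(|x|^2w(s))$, where $w=\min\{1,2/(m\mu_S(A))\}$ on $A\in P$. By \eqref{eq:var} this is at most $\Phi(2\#P/m)$. The difficulty lies in the maximum in \eqref{eq:unif} and in the selection. A data-driven partition can isolate a large measurement in a cell that has few samples and comparatively large mass. The following proposition, proved in the Appendix, controls this effect.

\begin{prop}\label{prop}
Let $L\ge1$ be an integer, and let $\zeta$ be a standard exponential variable independent of the data. There is a random variable $W_L\ge0$ such that
\begin{equation}\label{eq:W}
\PP(W_L>w)\le2\,\PP\Big(\zeta\max_{i\le2L}|x_i|^2>w\Big)\qquad(w\ge0)
\end{equation}
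and the following holds with $\Theta(u):=\Phi(u)+\Phi_{2L}(u)+W_L/L$. For each integer $y\ge1$ there is an event $\Omega_{L,y}$ of probability at least $1-45e^{-y/8}$ on which
\begin{equation}\label{eq:master}
\Delta_m(P)^2\le C\,\Theta\Big(\frac{\#P+y}L\Big),\qquad
\|\gamma_\mu-\hat\gamma_m\|^2\le Cb(P)^2+C\kappa\,\Theta\Big(\frac{\#P+y}L\Big)
\end{equation}
for all $P\in\TP$ and all $L\le m\le2L$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $L=m$, and let $y^*$ be the least $y$ for which $\Omega_{m,y}$ occurs. Since $\PP(y^*>y)\le45e^{-y/8}$, we have $\EE y^*\le C$. Put $t=\tau(N/m)$. Apply \eqref{eq:var} with this $t$ to both $\Phi$ and $\Phi_{2m}$:
\[
\Theta\Big(\frac{N+y^*}m\Big)\le2\,\frac{N+y^*}m\,t^2+\EE(|x|^2-t^2)_++\frac1{2m}\sum_{i\le2m}(|x_i|^2-t^2)_++\frac{W_m}m .
\]
By \eqref{eq:W},
\[
\EE W_m\le2\,\EE\max_{i\le2m}|x_i|^2\le2t^2+4m\,\EE(|x|^2-t^2)_+ .
\]
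The equality case of \eqref{eq:var} now gives $\EE\,\Theta((N+y^*)/m)\le C\Phi(N/m)$. Both \eqref{eq:unif} and \eqref{eq:oracle} follow from \eqref{eq:master} with $y=y^*$, because $\Theta$ is nondecreasing. The last assertion follows from these and \eqref{eq:pyth}.
\end{proof}

\subsection{Error Bounds in Probability}\label{sec:prob}

The next theorem has two parts. The first covers all sample sizes at once, so it remains valid when data collection stops at a time that depends on the data. The second obtains exponential confidence from a second moment alone. It clips at a quantile of a pilot sample, as is done for the trimmed mean in \cite{lm}.

\begin{thm}\label{th:prob}
Let $0<\delta<1$.

(a) Let $2<q\le\infty$, $M_q<\infty$ and $\beta=1-2/q$. With probability at least $1-\delta$, for all $m\ge1$ and all $P\in\TP$,
\[
\|\gamma_\mu-\gamma_{P,m}\|^2\le b(P)^2+\epsilon_m(P),\qquad\|\gamma_\mu-\hat\gamma_m\|^2\le Cb(P)^2+\kappa\,\epsilon_m(P),
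\]
where, with $C_q$ depending only on $q$,
\[
\epsilon_m(P)=C_qM_q^2\,\delta^{-2/q}\Big(\frac{\#P+\log\log(3m)+\log(1/\delta)}m\Big)^\beta .
\]
Consequently, if $\gamma_\mu\in B^r(R)$, then $\|\gamma_\mu-\hat\gamma_m\|^2=O(m^{-2r\beta/(2r+\beta)})$ almost surely.

(b) Assume only $\EE|x|^2<\infty$, and put $y=\lceil8\log(50/\delta)\rceil$. Given $2m$ samples, compute $\theta=\tau_m(4y/m)$ from one half. Let $\tilde\gamma$ be the estimate \eqref{eq:rule} computed from the pairs $(s_i,[x_i]_\theta)$ of the other half. With probability at least $1-\delta$,
\[
\|\gamma_\mu-\tilde\gamma\|^2\le C\inf_{P\in\TP}\Big\{b(P)^2+\kappa\,\Phi\Big(\frac{\#P+\log(1/\delta)}m\Big)\Big\}.
\]
\end{thm}

Here and in the Appendix we use the following Chernoff bounds. If $K$ is a sum of independent $[0,1]$-valued variables and $\EE K=\lambda$, then
\begin{equation}\label{eq:chern}
\EE e^K\le e^{(e-1)\lambda}\le e^{2\lambda},\qquad\EE e^{-K}\le e^{-(1-1/e)\lambda}\le e^{-5\lambda/8}.
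\end{equation}

\begin{proof}
We may assume that $x$ is not almost surely zero.

(a) For $j\ge0$ let $y_j=\lceil8\log(300(j+1)^2/\delta)\rceil$. With probability at least $1-\delta/3$, all the events $\Omega_{2^j,y_j}$ occur. We show that, with probability at least $1-2\delta/3$,
\begin{equation}\label{eq:theta}
\Theta(u)\le C_qM_q^2\delta^{-2/q}u^\beta\qquad\text{for all }L=2^j\text{ and }u\ge y_j/L .
\end{equation}

Suppose $q<\infty$. Doob's inequality for the reverse martingale of sample means gives $\sup_m\frac1m\sum_{i\le m}|x_i|^q\le3M_q^q/\delta$ with probability at least $1-\delta/3$. Then \eqref{eq:holder} bounds both $\Phi$ and $\Phi_{2L}$ as required. For $c>0$ let $V=(\zeta|x|^2/c)^{q/2}$. By \eqref{eq:W},
\[
\sum_{j\ge0}\PP\big(W_{2^j}>c\,2^{2j/q}\big)\le4\sum_{j\ge0}2^j\,\PP(V>2^j)\le8\,\EE V=8\,\Gamma(1+q/2)\,M_q^q\,c^{-q/2}.
\]
The right side equals $\delta/3$ for $c=(24\,\Gamma(1+q/2)/\delta)^{2/q}M_q^2$. Outside these events $W_L/L\le cL^{-\beta}\le cu^\beta$, which proves \eqref{eq:theta}.

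If $q=\infty$, then $\Phi(u)$ and $\Phi_{2L}(u)$ are at most $M_\infty^2u$. By \eqref{eq:W}, $W_{2^j}\le M_\infty^2y_j$ for all $j$ except with probability $\sum_j2e^{-y_j}\le\delta/3$. So \eqref{eq:theta} holds in this case too.

Given $m$, choose $L=2^j\le m<2^{j+1}$. Then $\#P+y_j\le C(\#P+\log\log(3m)+\log(1/\delta))$, and the two bounds follow from \eqref{eq:pyth}, \eqref{eq:master} and \eqref{eq:theta}. For the almost sure rate, take the best $P$ with $\#P\le\lceil m^{\beta/(2r+\beta)}\rceil$ and note that $\delta$ is arbitrary.

(b) By \eqref{eq:chern}, at most $4y$ pilot norms exceed $\tau(y/m)$, except with probability $e^{-y}$. If $8y<m$, more than $4y$ pilot norms are at least $\tau(8y/m)$, except with probability $e^{-y}$. If $8y\ge m$, then $\tau(8y/m)=0$. Thus $\tau(8y/m)\le\theta\le\tau(y/m)$ with probability at least $1-2e^{-y}$. Condition on such a pilot sample.

Fix a deterministic $P$ that comes within a factor $2$ of the infimum, and put $u=(\#P+y)/m$. By \eqref{eq:var},
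\[
\theta^2y/m\le\Phi(u),\qquad\EE\big|x-[x]_\theta\big|^2\le\Phi(8y/m)\le8\Phi(u).
\]
Clipping therefore changes the regressor, and also $b(P)$, by at most $(8\Phi(u))^{1/2}$.

Apply Proposition \ref{prop} with $L=m$ to the clipped law, extending the sample by unobserved copies. Clipping does not increase $\Phi$. By \eqref{eq:W}, $W_m\le\theta^2y$ except with probability $2e^{-y}$. The variables $V_i=(|[x_i]_\theta|^2-\tau(u)^2)_+$ lie in $[0,\theta^2]$. By \eqref{eq:chern}, $\sum_{i\le2m}V_i\le4m\,\EE V_1+\theta^2y$ except with probability $e^{-y}$. By \eqref{eq:var}, the clipped sample then has $\Phi_{2m}(u)\le3\Phi(u)$, and so $\Theta(u)\le5\Phi(u)$.

The total probability of failure is at most $50e^{-y/8}\le\delta$. Since $\#P+y\le C(\#P+\log(1/\delta))$, the claim follows from \eqref{eq:master}.
\end{proof}

\section{Lower Bounds and Examples}\label{sec:examples}

We now fix the law of $|x|$, and even allow the estimator to know it. Let $\nu\ne\delta_0$ be a law on $[0,\infty)$ with a finite second moment, and let $\tau$ and $\Phi$ be its tail functions. Let $\mathcal M(\nu,r,R)$ be the set of all $\mu$ such that $|x|\sim\nu$ and $\gamma_\mu\in A^r(R)$. The proof below is the standard argument that hides signs at unvisited points.

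\begin{thm}\label{th:lower}
Let $N=N(n)\ge2$ and $0<u\le1/2$, and suppose $\Phi(u)\le R^2N^{-2r}$. Every estimate $\check\gamma$ based on $m$ samples satisfies
\[
\sup_{\mu\in\mathcal M(\nu,r,R)}\PP\big(\|\gamma_\mu-\check\gamma\|^2\ge u\,\tau(u)^2\big)\ge\tfrac12\,4^{-um}.
\]
If moreover $u\le N/m$, then
\[
\sup_{\mu\in\mathcal M(\nu,r,R)}\EE\|\gamma_\mu-\check\gamma\|^2\ge\tfrac1{16}\,u\,\tau(u)^2 .
\]
\end{thm}

\begin{proof}
Choose points $p_1,\dots,p_N$, one in each cell of $\mathcal S_n$, a unit vector $e\in X$, and signs $\sigma_1,\dots,\sigma_{N-1}$. Divide $(0,u)$ into $N-1$ intervals of length $w=u/(N-1)$, and draw $U$ uniformly from $(0,1)$. If $U$ lies in the $h$th interval, put $(s,x)=(p_h,\sigma_h\tau(U)e)$. If $U\ge u$, put $(s,x)=(p_N,\pm\tau(U)e)$ with an independent fair sign.

Then $|x|\sim\nu$ and $\gamma_\mu(p_N)=0$. For $h<N$ we have $\gamma_\mu(p_h)=\sigma_ha_he$ with $a_h\ge\tau(u)$. For $n'\ge n$ we have $b(\mathcal S_{n'})=0$. For $n'<n$ we have $b(\mathcal S_{n'})^2\le\|\gamma_\mu\|^2\le\Phi(u)\le R^2N(n')^{-2r}$. Hence $\mu\in\mathcal M(\nu,r,R)$.

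The sign vectors $\sigma$ and $-\sigma$ give the same $\mu_S$, and regressors at distance at least $2\sqrt u\,\tau(u)$. They produce identical samples when all $U_i\ge u$, an event of probability $(1-u)^m\ge4^{-um}$. This proves the first claim.

For the second, draw $\sigma$ uniformly. Since $w\le\min(1/2,2/m)$, the point $p_h$ is unvisited with probability $(1-w)^m\ge1/16$. In that case $\sigma_h$ is still a fair sign given the data, so the conditional mean squared error at $p_h$ is at least $a_h^2$. Multiply by $w$ and sum over $h<N$.
\end{proof}

Assume \eqref{eq:growth} for the rest of this section. Call $\nu$ \emph{regular} if $\Phi(u)\le D\,u\,\tau(u)^2$ for some $D$ and all small $u$. For regular $\nu$ and large $m$, the minimax risk over $\mathcal M(\nu,r,R)$ has exact order
\[
\rho_m=\inf_n\big\{R^2N(n)^{-2r}+\Phi(N(n)/m)\big\}.
\]
The upper bound is Theorem \ref{th:main}. For the lower bound, take the largest $n$ with $\Phi(N(n)/m)\le R^2N(n)^{-2r}$, and put $u=N(n)/m$. As $m\to\infty$ we have $N(n)\to\infty$, hence $\Phi(u)\to0$ and $u\to0$. By maximality,
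\[
\rho_m\le2\Phi(N(n+1)/m)\le2aD\,u\,\tau(u)^2 ,
\]
so Theorem \ref{th:lower} bounds the risk below by $\rho_m/(32aD)$. The table lists three regular cases. The same estimate $\hat\gamma_m$ attains every row, for every $r>0$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Tail of $|x|$ as $u\to0$ & Order of $\Phi(u)$ & Minimax squared error\\
\hline
bounded & $u$ & $m^{-2r/(2r+1)}$\\
Gaussian, $\tau(u)^2\asymp\log(1/u)$ & $u\log(1/u)$ & $(\log m/m)^{2r/(2r+1)}$\\
power, $\tau(u)\asymp u^{-1/q}$, $q>2$ & $u^\beta$ & $m^{-2r\beta/(2r+\beta)}$\\
\hline
\end{tabular}
\end{center}

The last rate is also minimax over the class defined by $M_q\le M$ and $\gamma_\mu\in A^r(R)$, for $2<q\le\infty$. The upper bound follows from \eqref{eq:holder}. For the lower bound, take the largest $n$ with $M^2(N(n)/m)^\beta\le R^2N(n)^{-2r}$ and put $u=N(n)/m$. Let $\nu$ have mass $2u$ at $M(2u)^{-1/q}$ and the rest at $0$. Then $\Phi(u)=u\,\tau(u)^2=2^{-2/q}M^2u^\beta$, and Theorem \ref{th:lower} applies for large $m$.

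Finally, take $u=\log_4(1/(2\delta))/m$ in the first claim of Theorem \ref{th:lower}, with $\delta\le1/4$ and $u$ small. This shows that, for regular tails, the term $\Phi(\log(1/\delta)/m)$ in Theorem \ref{th:prob}(b) cannot be improved beyond a constant.

\section{Conclusions}

This study has replaced the sampling term in the theorem of \cite{pk} by $\Phi(N/m)$. The new bound holds for every distribution with a finite second moment, in any ambient dimension and uniformly over tree partitions. A penalty built from the largest measurements selects the partition with no logarithmic loss, and the resulting rates are minimax for moment classes and for regular tails.

Three limitations remain. The constant $\kappa_0$ produced by the proof is too large for direct use in practice. The penalty sees only the marginal law of $|x|$, so it does not exploit extra structure such as a bounded regressor with independent Gaussian noise, for which the logarithm in the table can be avoided. The smooth kernel estimates also considered in \cite{pk} are not treated here.

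\section*{Appendix}

\subsection*{A. Large Measurements in Undersampled Cells}

Comparing a local averaging estimate with the plain sample mean is the usual route to strong consistency \cite[Ch.~23]{gkkw}. The next lemma makes such a comparison at finite sample sizes, for all tree partitions and all thresholds together.

\begin{lem}\label{lem:sparse}
For each $L\ge1$ there is a random variable $W_L\ge0$ satisfying \eqref{eq:W} with the following property. For all $L\le m\le2L$, $P\in\TP$ and $t\ge0$, the numbers $Y_i=(|x_i|^2-t^2)_+$ satisfy
\[
\sum_{A\in P}\mu_S(A)\,\frac{\sum_{i\le m}1_A(s_i)Y_i}{K_m(A)}\le\frac CL\Big(\sum_{i\le2L}Y_i+W_L\Big).
\]
\end{lem}

\begin{proof}
For $L=1$ take $W_1=0$. Let $L\ge2$ and $\ell=\lfloor L/2\rfloor\ge L/3$. Let $I$ be either $\{1,\dots,\ell\}$ or $\{\ell+1,\dots,2\ell\}$, and let $J=\{1,\dots,2L\}\setminus I$. Write $K_I(A)=\#\{i\in I:s_i\in A\}$, and call a cell \emph{$I$-sparse} if $K_I(A)<\ell\mu_S(A)/2$.

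Condition on the samples indexed by $J$. List $J$ as $i_1,i_2,\dots$ so that $|x_{i_1}|\ge|x_{i_2}|\ge\cdots$. For $k\le\#J$, let $U_k$ be the supremum of $\ell\sum_{A\in\mathcal B}\mu_S(A)$ over all families $\mathcal B$ of disjoint $I$-sparse cells, each containing at least one of $s_{i_1},\dots,s_{i_k}$. We claim that, conditionally,
\begin{equation}\label{eq:Uk}
\PP(U_k>k+v)\le e^{4k-v/16}\qquad(v\ge0).
\end{equation}

For $h\le k$ and an integer $\lambda\ge1$, the cells $A\ni s_{i_h}$ with $\lfloor\ell\mu_S(A)\rfloor=\lambda$ form a finite or infinite decreasing sequence. If there are any, let $B_{h,\lambda}$ be their intersection, so that $\ell\mu_S(B_{h,\lambda})\ge\lambda$. Put $B_{h,0}=\emptyset$. These sets do not depend on the samples indexed by $I$.

Given a family $\mathcal B$, assign to each $A\in\mathcal B$ an index $h\le k$ with $s_{i_h}\in A$, and put $\lambda_h=\lfloor\ell\mu_S(A)\rfloor$. Distinct cells receive distinct indices. Put $\lambda_h=0$ for unassigned indices, and let $\Lambda=\sum_h\lambda_h$. Then $\ell\sum_{\mathcal B}\mu_S(A)\le\Lambda+k$. Each nonempty $B_{h,\lambda_h}$ lies in the cell assigned to $h$. These sets are therefore disjoint, and their union $B$ satisfies
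\[
\ell\mu_S(B)\ge\Lambda,\qquad K_I(B)\le(\Lambda+k)/2 .
\]
The vector $(\lambda_1,\dots,\lambda_k)$ determines $B$. For a fixed vector whose set $B$ satisfies the first inequality, \eqref{eq:chern} bounds the probability of the second by $e^{k/2-\Lambda/8}$. Summing over the vectors with $\Lambda>v$ gives
\[
\PP(U_k>k+v)\le e^{k/2-v/16}\Big(\sum_{\lambda\ge0}e^{-\lambda/16}\Big)^k\le e^{4k-v/16},
\]
which is \eqref{eq:Uk}.

Put $Z_I=\max_k(U_k-81k)_+/16$. Taking $v=16(5k+z)$ in \eqref{eq:Uk} and summing over $k$ shows that $\PP(Z_I>z)\le e^{-z}$, conditionally on the samples indexed by $J$. Define $W_L$ as the larger of the two values of $Z_I\max_{i\in J}|x_i|^2$. Then \eqref{eq:W} holds.

Now fix $m$, $P$ and $t$. The cells with $K_m(A)\ge\ell\mu_S(A)/2$ contribute at most $(2/\ell)\sum_{i\le2L}Y_i$. Let $P_0$ be the set of remaining cells of $P$. They are $I$-sparse for both choices of $I$, since $I\subset\{1,\dots,m\}$. The two sets $J$ cover $\{1,\dots,2L\}$. So the average of the $Y_i$ in a cell $A$ is at most the sum, over the two choices of $J$, of
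\[
Y_{A,J}=\max\{Y_i:i\in J,\ s_i\in A\},\qquad\max\emptyset:=0 .
\]
Because $Y_i$ is a nondecreasing function of $|x_i|$, the set $\{i\in J:Y_i>v\}$ is an initial segment $\{i_1,\dots,i_{k(v)}\}$. Therefore
\begin{align*}
\ell\sum_{A\in P_0}\mu_S(A)Y_{A,J}
&=\int_0^{\max_JY_i}\ell\sum_{A\in P_0}\mu_S(A)\,1\{Y_{A,J}>v\}\,dv\\
&\le\int_0^{\max_JY_i}\big(81k(v)+16Z_I\big)\,dv\le81\sum_{i\in J}Y_i+16W_L .
\end{align*}
Adding the three contributions proves the lemma.
\end{proof}

\subsection*{B. Bounded Measurements}

The bounded part of the data is handled by counting trees, as in \cite{binev,gey}. We use Pinelis's inequality \cite[Thm.~3.5]{pinelis}: if $\xi_1,\xi_2,\dots$ are independent centered vectors in a Hilbert space and $|\xi_h|\le c$, then
\begin{equation}\label{eq:pin}
\PP\Big(\max_{p\le n}\Big|\sum_{h\le p}\xi_h\Big|\ge v\Big)\le2\exp\Big(-\frac{v^2}{2nc^2}\Big).
\end{equation}

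\begin{lem}\label{lem:bdd}
Suppose $|x|\le t$, and let $k,L\ge1$ be integers. With probability at least $1-3e^{-k}$, the following hold for all $L\le m\le2L$, all $P\in\TP$ with $\#P\le k$, and all $g\in H_P$ with $|g|\le2t$:
\[
\|g\|^2\le4\|g\|_m^2+Ct^2\frac kL,\qquad\|g\|_m^2\le4\|g\|^2+Ct^2\frac kL,\qquad\Delta_m(P)^2\le Ct^2\frac kL .
\]
\end{lem}

\begin{proof}
We may assume $t>0$. By (T2), at most $8^k$ sets $B$ are unions of cells of some such $P$. By \eqref{eq:chern}, both $\exp(L\mu_S(B)/2-K_L(B))$ and $\exp(K_{2L}(B)-4L\mu_S(B))$ have mean at most $1$. So both exponents are at most $4k$ for every $B$, except with probability $2e^{-k}$. Taking $B$ to be the union of the cells that give a positive term, we obtain for every $P$
\begin{equation}\label{eq:occ}
\sum_{A\in P}\big(L\mu_S(A)-2K_L(A)\big)_+\le8k,\qquad\sum_{A\in P}\big(K_{2L}(A)-4L\mu_S(A)\big)_+\le4k .
\end{equation}
Since $K_L\le K_m\le K_{2L}$, these give $L\|g\|^2\le2m\|g\|_m^2+32t^2k$ and $m\|g\|_m^2\le4L\|g\|^2+16t^2k$. The first two claims follow.

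By \eqref{eq:occ}, the cells with $K_L(A)<L\mu_S(A)/4$ have total mass at most $16k/L$. They contribute at most $64t^2k/L$ to $\Delta_m(P)^2$. Every other cell of positive mass has $K_m(A)\ge n_A:=\lceil L\mu_S(A)/4\rceil\ge1$.

Fix $P$. For each $A\in P$ of positive mass, let $\xi_{A,1},\xi_{A,2},\dots$ be the successive values of $x_i-\EE(x\mid s\in A)$ at those indices of the infinite sample for which $s_i\in A$. Conditioning on the sequence of visited cells shows that all these vectors are independent and centered. Their norms are at most $2t$. Put
\[
G_A=\frac{n_A}{16t^2}\,\sup_{p\ge n_A}\Big|\frac1p\sum_{h\le p}\xi_{A,h}\Big|^2 .
\]
Applying \eqref{eq:pin} on each range $2^jn_A\le p\le2^{j+1}n_A$ gives
\[
\PP(G_A>z)\le\min\Big\{1,\ 2\sum_{j\ge0}e^{-2^jz}\Big\}\le4e^{-z},
\]
so $\EE e^{G_A/2}\le5$. By independence and (T2), $\sum_{A\in P}G_A\le8k$ for all $P$ with $\#P\le k$, except with probability $4^k5^ke^{-4k}\le e^{-k}$. As $\mu_S(A)\le4n_A/L$, the remaining cells then contribute at most $512t^2k/L$.
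\end{proof}

\subsection*{C. Proof of Proposition \ref{prop}}

Take $W_L$ from Lemma \ref{lem:sparse}. Let $\mathcal K=\{y,2y,4y,\dots\}$ and $t_k=\tau(k/L)$. Let $\Omega_{L,y}$ be the event that, for every $k\in\mathcal K$:
\begin{itemize}
\item[(E1)] the conclusion of Lemma \ref{lem:bdd} holds for this $k$ and the data $(s_i,[x_i]_{t_k})$;
\item[(E2)] $\#\{i\le2L:|x_i|>t_k\}\le5k$;
\item[(E3)] if $k<L$, then $\#\{i\le L:|x_i|\ge t_k\}\ge k/2$.
\end{itemize}
The count in (E2) has mean at most $2k$, and the count in (E3) has mean at least $k$. By Lemma \ref{lem:bdd} and \eqref{eq:chern}, the event fails with probability at most
\[
\sum_{k\ge y}\big(4e^{-k}+e^{-k/8}\big)\le45e^{-y/8}.
\]
We work on $\Omega_{L,y}$ and fix $m$ with $L\le m\le2L$. For $k\in\mathcal K$ put
\[
\Psi(k)=\Phi(k/L)+\frac1L\sum_{i\le2L}(|x_i|^2-t_k^2)_++\frac{W_L}L .
\]
By (E2), the middle term is at most $2\Phi_{2L}(5k/(2L))\le5\Phi_{2L}(k/L)$. Thus
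\begin{equation}\label{eq:psitheta}
\Psi(k)\le5\,\Theta(k/L).
\end{equation}

\emph{Step 1: sampling error and comparison of norms.}
Fix $k\in\mathcal K$ and write $x=x'+x''$ with $x'=[x]_{t_k}$. The regressor and the estimates are linear in the responses, and we mark their two parts by primes. By \eqref{eq:var}, both $t_k^2k/L$ and $\|\gamma''_\mu\|^2$ are at most $\Phi(k/L)$. For every $P\in\TP$,
\[
\|\gamma''_{P,m}\|^2\le C\Psi(k),\qquad\|\gamma''_{P,m}\|_m^2\le\frac1m\sum_{i\le m}|x_i''|^2\le\Psi(k).
\]
Both follow from Jensen's inequality in each cell, combined with Lemma \ref{lem:sparse} for the first. With (E1) and the triangle inequality we get
\begin{equation}\label{eq:delta}
\Delta_m(P)^2\le C\Psi(k)\qquad\text{whenever }\#P\le k .
\end{equation}
Next let $P^\vee\in\TP$ refine $P\in\TP$, with $\#P^\vee\le k$, and let $g=\gamma_{P^\vee,m}-\gamma_{P,m}$. The part $g'$ lies in $H_{P^\vee}$ and is bounded by $2t_k$. The part $g''$ is at most $C\Psi(k)^{1/2}$ in both norms. Hence (E1) gives
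\begin{equation}\label{eq:norms}
\|g\|\le2\|g\|_m+C\Psi(k)^{1/2},\qquad\|g\|_m\le2\|g\|+C\Psi(k)^{1/2}.
\end{equation}

From now on fix $P\in\TP$, and put $N=\#P$ and $u=(N+y)/L$. Let $k_0$ be the least element of $\mathcal K$ with $k_0\ge N$. Then $k_0\le2(N+y)$, so \eqref{eq:psitheta} gives $\Psi(k_0)\le10\Theta(u)$. Together with \eqref{eq:delta}, this proves the first inequality in \eqref{eq:master}.

\emph{Step 2: the penalty controls the growth of $\Psi$.}
For $h\in\mathcal K$ we have $\Phi(2h/L)-\Phi(h/L)\le ht_h^2/L$ and
\[
(|x_i|^2-t_{2h}^2)_+-(|x_i|^2-t_h^2)_+\le t_h^2\,1\{|x_i|>t_{2h}\}.
\]
By (E2) at $2h$, it follows that $\Psi(2h)-\Psi(h)\le11ht_h^2/L$. On the other hand, $\tau_m(v)\ge t_h$ for $v<h/(2m)$. This follows from (E3) if $h<L$, and otherwise $t_h=0$. Therefore
\[
ht_h^2\le4m\int_{h/(4m)}^{h/(2m)}\tau_m(v)^2\,dv .
\]
These intervals do not overlap for distinct $h\in\mathcal K$. Summing over $k_0\le h<k$ and using $m\le2L$ gives
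\begin{equation}\label{eq:growthpsi}
\Psi(k)\le10\,\Theta(u)+88\,\Phi_m(k/m)\qquad(k\in\mathcal K,\ k\ge k_0).
\end{equation}

\emph{Step 3: the selected partition.}
Suppose first that $N\le m$. Put $\hat N=\#\hat P$ and $\hat\phi=\Phi_m(\hat N/m)$. Let $P^\vee$ be the common refinement of $P$ and $\hat P$, and let $k$ be the least element of $\mathcal K$ with $k\ge N+\hat N$. By (T1), $\#P^\vee\le k$, and also $k_0\le k\le2(N+y)+2\hat N$.

The sum of the $N+y$ largest squared norms can only increase when the sample grows from $m$ to $2L$. Hence $\Phi_m((N+y)/m)\le2\Phi_{2L}(u/2)\le2\Theta(u)$. By \eqref{eq:growthpsi} and the subadditivity of $\Phi_m$,
\begin{equation}\label{eq:psihat}
\Psi(k)\le C\big(\Theta(u)+\hat\phi\big).
\end{equation}

Let $g=\gamma_{P^\vee,m}-\gamma_{P,m}$ and $\hat g=\gamma_{P^\vee,m}-\hat\gamma_m$. The residuals of $\gamma_{P^\vee,m}$ are empirically orthogonal to $H_{P^\vee}$. So $E_m(\gamma_{P,m})=E_m(\gamma_{P^\vee,m})+\|g\|_m^2$, and the same holds for $\hat\gamma_m$ and $\hat g$. The definition \eqref{eq:rule} then gives
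\[
\|\hat g\|_m^2+\kappa\hat\phi\le\|g\|_m^2+\kappa\,\Phi_m(N/m)\le\|g\|_m^2+2\kappa\,\Theta(u).
\]
Since $\|\Pi_{P^\vee}\gamma_\mu-\Pi_P\gamma_\mu\|\le b(P)$, we have $\|g\|\le b(P)+\Delta_m(P^\vee)+\Delta_m(P)$. By \eqref{eq:delta}, \eqref{eq:norms} and \eqref{eq:psihat},
\[
\|g\|_m^2\le C_*\big(b(P)^2+\Theta(u)+\hat\phi\big),
\]
where $C_*$ is absolute and in particular does not depend on $\kappa$. Set $\kappa_0=C_*+1$. For $\kappa\ge\kappa_0$ the last two displays yield
\begin{equation}\label{eq:absorb}
\|\hat g\|_m^2+\hat\phi\le C_*b(P)^2+3\kappa\,\Theta(u).
\end{equation}
Finally, $b(P^\vee)\le b(P)$, so \eqref{eq:delta} and \eqref{eq:norms} give
\[
\|\gamma_\mu-\hat\gamma_m\|\le b(P^\vee)+\Delta_m(P^\vee)+\|\hat g\|\le b(P)+2\|\hat g\|_m+C\Psi(k)^{1/2}.
\]
Squaring and inserting \eqref{eq:psihat} and \eqref{eq:absorb} proves the second inequality in \eqref{eq:master}.

If $N>m$, then $u>1$ and $\Theta(u)\ge\EE|x|^2\ge b(\{S\})^2$. The inequality for $P$ then follows from the one for the partition $\{S\}$. \qed

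\end{document}
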